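# Counterfactual Error under User Strategization: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Platforms often use logs collected under one algorithm to forecast how another would perform. Cen, Ilyas, and Mądry showed that strategic users can defeat such forecasts. Even when the platform can model every user accurately, an arbitrarily small change of algorithm can produce a large error.

We give a short proof of this result, with the same bound. We first reduce the user's problem to a choice among finitely many models. We then vary the user's payoff until a model that is bad for the platform first becomes optimal, and make every other model slightly less attractive. The bound holds for every optimal or nearly optimal response of the user, except in a degenerate case with only two propositions. In that case the bound holds under favorable tie-breaking, and an example shows that it can fail otherwise.

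## 1 Introduction

Before changing a recommender system, its designers would like to know what the change will do. A common approach is to fit a user model to past interactions and simulate the new algorithm against it. This approach is sound if users behave the same way under both algorithms. However, users who know that their clicks train the system have a reason to adapt, and experiments indicate that they do [CIA+24].

Cen, Ilyas, and Mądry [CIM23] study this problem as a game between a user and a Bayesian platform. Their central negative result says that the platform's forecast can be badly wrong even for an algorithm arbitrarily close to the deployed one (Section 6.4.1 of their paper, proved in its Appendix C.2). It is their main general result on counterfactual prediction, and it has the longest proof in their paper.

**Contributions.** We prove this result from one elementary lemma and one explicit formula for the new algorithm. We also determine how it depends on the way the user breaks ties, which the original statement leaves unspecified.

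### 1.1 Summary of contributions

**A strategic user chooses from a finite menu.** In Section 4, we give each of the platform's user models a value: the most the user can earn while being fitted by that model. Every nearly optimal strategy leads the platform only to models of maximal value.

**Ties can matter.** In Section 5, we give an instance with two propositions that meets all the original hypotheses, but in which no construction makes the bound hold for every response.

**Main result: a small change of algorithm causes a large error.** In Section 6, we prove the bound for every response outside this degenerate case, and for suitably chosen responses in all cases. The original proof uses four lemmas, including a case analysis for the continuity of two envelope functions and a patching construction. It also uses the intermediate value theorem and a model-by-model perturbation procedure. Of these ingredients we keep only a short approximation estimate, which we reprove.

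## 2 Related work

The closest work is [CIM23], and we know of no other proof of its result. We take three ideas from it: the user payoffs $(V-c)^2$, the mean–variance estimate that separates the user's choice from $c$, and the smoothing estimate for $\varepsilon$-nets. Our argument differs in how it selects $c$, builds the new algorithm, and handles strategies outside the platform's hypothesis class. In particular, the original proof refines the net after fixing a preference margin that itself depends on the net. Our menu lemma makes that step unnecessary.

In economics, the warning that a change of policy changes the behavior used to evaluate it goes back to Lucas [Luc76]. The platform's limiting beliefs come from the theory of misspecified learning [Ber66; EP16], in the form given by Frick, Iijima, and Ishii [FII20]. We use only their definition.

In game theory, a leader can often make the follower's reply unique by moving slightly into the interior of a best-reply region [vSZ10; DSS19]. Our menu lemma uses this known device, with the user as leader. Approximate optima are the usual remedy when a pessimistic leader has no exact optimum [BO99]. Passing to the first breakpoint of a parametric problem and putting lines in general position are also standard devices.

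In machine learning, distributions that react to the deployed model are studied as performative prediction [PZM+20]. Jagadeesan, Mendler-Dünner, and Hardt [JMH21] describe a different kind of discontinuity caused by best-responding agents.

## 3 Model

In this section, we recall the model of [CIM23] and state the result to be proved.

### 3.1 Setup

Fix finite sets $\mathcal Z$ of *propositions* and $\mathcal B$ of *behaviors*. A user *strategy* $q$ assigns a distribution $q(\cdot|z)\in\Delta(\mathcal B)$ to each $z\in\mathcal Z$. The platform holds a belief $\mu$ over a finite class $\hat{\mathcal Q}$ of strategies, called *models*, and updates it by Bayes' rule.

In each round, the platform's *algorithm* draws $Z\sim p(\cdot;\mu)$ and the user replies with $B\sim q(\cdot|Z)$. The platform earns $V(Z,B)\in[0,1]$ and the user earns $U(Z,B)\in[0,1]$. All algorithms in this paper have full support at every belief. We write
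$$p_h=p(\cdot;\delta_h)\quad(h\in\hat{\mathcal Q}),\qquad d(p,p')=\sup_\mu \mathrm{TV}\big(p(\cdot;\mu),p'(\cdot;\mu)\big).$$

For $r\in\Delta(\mathcal Z)$, let $r\times q$ be the joint law of $(Z,B)$, and let $\bar f(r,q)$ be the mean of $f$ under it. Since $V$ takes values in $[0,1]$,
$$|\bar V(r,q)-\bar V(r',q')|\le \mathrm{TV}(r,r')+\max_z \mathrm{TV}\big(q(\cdot|z),q'(\cdot|z)\big).\tag{1}$$

**The hypothesis class.** We take $\hat{\mathcal Q}=N^{\mathcal Z}$, where $N$ is a finite $\varepsilon$-net of $\Delta(\mathcal B)$ in the $\ell_\infty$ metric. The points of $N$ have full support, which is a standing assumption of [CIM23].

**Limiting beliefs.** Starting from $\hat{\mathcal Q}$, repeatedly delete each model $h$ for which some surviving model $k$ satisfies
$$\mathrm{KL}\big(p(\cdot;\mu)\times q,\ p(\cdot;\mu)\times k\big)<\mathrm{KL}\big(p(\cdot;\mu)\times q,\ p(\cdot;\mu)\times h\big)$$
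at every belief $\mu$ on the surviving models. The models that remain form the set $S^\infty(q,p)$.

**Strategic users.** A strategic user evaluates $q$ by its worst limiting payoff,
$$F(q)=\inf_{\mu\in\Delta(S^\infty(q,p))}\bar U\big(p(\cdot;\mu),q\big).$$

**Definition 3.1 (Response).** For $\tau\ge0$, a strategy $q$ is a *$\tau$-response* to $p$ if $F(q)\ge\sup F-\tau$. It is an *exact response* if this holds with $\tau=0$.

The strategic user of [CIM23] plays an exact response. Exact responses need not exist (see Appendix B), whereas $\tau$-responses exist for all $\tau>0$ and include every exact one.

### 3.2 Counterfactual prediction

Suppose that the user plays $q$ under $p$ and would play $q'$ under another algorithm $p'$. The platform's predicted and true payoffs under $p'$ are
$$\hat V(p',\mu)=\mathbb E_{h\sim\mu}\,\bar V\big(p'(\cdot;\mu),h\big),\qquad \bar V^*(p',q')=\inf_{\mu\in\Delta(S^\infty(q',p'))}\bar V\big(p'(\cdot;\mu),q'\big).$$
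The smallest error among the models it may have learned under $p$ is
$$\mathrm{err}(p';q,q')=\min_{h\in S^\infty(q,p)}\big|\hat V(p',\delta_h)-\bar V^*(p',q')\big|.$$

**Assumption 3.2 (Variance).** There are $0\le\alpha\le\beta$ such that $\alpha\le \mathrm{Var}_{p(\cdot;\mu)\times q}[V]\le\beta$ for all $\mu$ and $q$.

Let $\zeta(p')$ be the range of the predicted payoffs, and let $G(p')$ be that range discounted by the variation in variance:
$$\zeta(p')=\max_h\hat V(p',\delta_h)-\min_h\hat V(p',\delta_h),\qquad G(p')=\sqrt{\max\{0,\ \zeta(p')^2-4(\beta-\alpha)\}}.$$

The result of [CIM23] assumes a sufficiently fine net and Assumption 3.2. It also makes a *landscape assumption*: for all $r$ and $q$, some arbitrarily small change of $r$ changes $\bar V(r,q)$. It concludes that for any $\varepsilon_0,\varepsilon_1>0$ there are $U$ and $p_{\rm CF}$ such that the user's responses $q$ to $p$ and $q'$ to $p_{\rm CF}$ satisfy
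$$d(p,p_{\rm CF})\le\varepsilon_0\qquad\text{and}\qquad \mathrm{err}(p_{\rm CF};q,q')\ge G(p_{\rm CF})-\varepsilon_1.\tag{$\star$}$$

We follow two conventions of the original proof. The mesh $\varepsilon$ may depend on $\varepsilon_1$, and the optional penalty $\lambda$ on the user's effort is zero (see Remark 6.3).

## 4 Strategic users choose from a finite menu

The user has a continuum of strategies, but the platform can learn only finitely many models. We now use this to simplify the user's problem.

**Definition 4.1 (Best fits, values, and favorites).** A model $h$ is a *best fit* to $q$ if, for every $z$, the distribution $h(\cdot|z)$ minimizes $\mathrm{KL}(q(\cdot|z),a)$ over $a\in N$. Let $S(q)$ be the nonempty set of best fits. The *value* of $h$ is
$$g_h(p,U)=\max\{\bar U(p_h,q):\ h\in S(q)\},$$
and $h$ is a *favorite* for $(p,U)$ if no model has a larger value.

**Lemma 4.2.** Suppose that $|\mathcal B|\varepsilon\le 1/2$, and put $\eta=\sqrt{|\mathcal B|\varepsilon}$. For every algorithm $p$ and every real-valued $U$:

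1. $S^\infty(q,p)=S(q)$, and each $h\in S(q)$ satisfies $\max_z\mathrm{TV}(q(\cdot|z),h(\cdot|z))\le\eta$.
2. The maximum defining $g_h$ is attained, $S(h)=\{h\}$, and $\sup F=\max_h g_h$.
3. For all sufficiently small $\tau$, every best fit to a $\tau$-response is a favorite.

*Proof.* See Appendix A.1. The main point is that if $h$ is one of several best fits to $q$, then moving $q$ slightly toward $h$ makes $h$ the only one. ∎

## 5 Stylized example

Can $(\star)$ always be made to hold, whichever response the user picks? The following instance shows that one exception is needed.

Let $\mathcal Z=\{0,1\}$, $\mathcal B=\{1,2,3\}$, and $V(z,b)=z$. For large $n$, let $N$ consist of the distributions whose entries all lie in $\{1/n,2/n,\dots,(n-3)/n\}$. This is an $O(1/n)$-net.

For each behavior, exactly two points of $N$ give it the largest possible mass. Mark one point from each of these three pairs, and let $H$ be the set of models $h$ for which $h(\cdot|0)$ is marked. Every deterministic strategy then has best fits both inside and outside $H$. Define
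$$p(1;\mu)=\begin{cases}3/4&\text{if }\mu(H)>1/2,\\ 1/4&\text{otherwise.}\end{cases}$$

This algorithm has full support and is constant near each point mass, so it meets the regularity conditions of [CIM23]. The landscape assumption holds because $\bar V(r,q)=r(1)$. Finally, $\alpha=\beta=3/16$ and $\zeta(p)=1/2$.

**Proposition 5.1.** In this instance, let $U$ be any payoff and let $d(p,p')\le\varepsilon_0<1/4$. If $\tau\ge0$ and both algorithms have $\tau$-responses, then some pair of them satisfies $\mathrm{err}(p';q,q')\le2\varepsilon_0$.

*Proof.* See Appendix B. The user can always play a best reply while steering the platform toward the better of the two propositions. A small change of algorithm does not alter this. ∎

Here $G(p')\ge 1/2-2\varepsilon_0$. With $\varepsilon_0=\varepsilon_1=1/20$, the bound $(\star)$ requires an error of at least $0.35$, whereas these responses give at most $0.1$.

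## 6 A small change of algorithm causes a large error

We now state the main result. Call an instance *degenerate* if $|\mathcal Z|=2$ and some deterministic strategy has more than one best fit. An instance with at least three propositions is never degenerate. Neither is one with only two behaviors, since distinct points of $N$ then give each behavior different masses.

### 6.1 The bound holds for every response

**Theorem 6.1.** Suppose that $|\mathcal Z|\ge2$ and Assumption 3.2 holds. Let $\varepsilon_0>0$, $\varepsilon_1\in(0,1]$, and $\varepsilon\le\varepsilon_1^2/(16|\mathcal B|)$.

(a) If the instance is not degenerate, there are $U$, $p_{\rm CF}$, and $\tau>0$ such that $(\star)$ holds for **every** $\tau$-response $q$ to $p$ and **every** $\tau$-response $q'$ to $p_{\rm CF}$. In particular, it holds for all exact responses.

(b) In every instance, there are $U$, $p_{\rm CF}$, and exact responses $q,q'$ for which $(\star)$ holds.

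*Proof.* See Appendix A.2. A user with payoff $(V-c)^2$ wants the platform's payoff to be far from $c$. Increase $c$ from zero until a model $\ell$ with low platform payoff first becomes a favorite. Under every other model, divert a little probability to a proposition that the user dislikes, so that $\ell$ is the only favorite. Now decrease $c$ slightly. All favorites under $p$ have high platform payoff, while $\ell$ is still the only favorite under $p_{\rm CF}$. ∎

The landscape assumption implies $|\mathcal Z|\ge2$, and $(\star)$ is trivial for $\varepsilon_1>1$. Hence Theorem 6.1 settles the original statement under both ways of reading it. If we may choose among the user's optimal strategies, it is part (b), which is immediate. If the user may choose, it is part (a), and Proposition 5.1 shows that the exception cannot be dropped.

### 6.2 Continuous algorithms need no exception

**Corollary 6.2.** If $p$ is continuous in $\mu$, then Theorem 6.1(a) holds in every instance. Moreover, the minimum defining $\mathrm{err}$ may then be taken over all beliefs $\mu\in\Delta(S^\infty(q,p))$, rather than only over point masses.

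*Proof.* See Appendix A.3. ∎

**Remark 6.3.** The full model of [CIM23] subtracts an effort penalty of at most $\lambda$ from the user's payoff. An exact response for the penalized user is a $\lambda$-response for the unpenalized one. Part (a) therefore also covers every $\lambda\le\tau$.

## Appendix A. Omitted proofs: Main results

We use two standard facts: $\mathrm{KL}(a,a')>0$ whenever $a\ne a'$, and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

### A.1 Proof of Lemma 4.2

**Part 1.** We have
$$\mathrm{KL}(r\times q,\ r\times h)=\sum_z r(z)\,\mathrm{KL}\big(q(\cdot|z),h(\cdot|z)\big).$$
For every full-support $r$, the minimizers of this sum are exactly the best fits. So no best fit is ever deleted, and every other model is deleted in the first round.

Put $\nu=|\mathcal B|\varepsilon$. The vector $(1-\nu)q(\cdot|z)+\varepsilon\mathbf 1$ is a distribution, so some $a\in N$ is coordinatewise at least $(1-\nu)q(\cdot|z)$. Every best fit $h$ therefore satisfies
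$$\mathrm{KL}\big(q(\cdot|z),h(\cdot|z)\big)\le-\log(1-\nu)\le2\nu.$$
Pinsker's inequality gives the bound $\eta$.

**Part 2.** The condition $h\in S(q)$ says that
$$\sum_b q(b|z)\log\frac{h(b|z)}{a(b)}\ge0\qquad\text{for all } z \text{ and all } a\in N\setminus\{h(\cdot|z)\}.$$
These inequalities are linear in $q$ and strict at $q=h$. They therefore define a nonempty compact set, on which $g_h$ is attained. For $q$ in this set and $s\in(0,1]$, they are strict at $q_s=(1-s)q+sh$, so $S(q_s)=\{h\}$. Thus $F(q_s)=\bar U(p_h,q_s)$, and letting $s\to0$ gives $\sup F\ge g_h$. Conversely,
$$F(q)\le\bar U(p_h,q)\le g_h\qquad\text{whenever } h\in S(q).$$

**Part 3.** By the last display, every best fit to a $\tau$-response has value at least $\max_k g_k-\tau$. Take $\tau$ smaller than every positive difference between two values. ∎

### A.2 Proof of Theorem 6.1

**Part (a).** Write $G=G(p)$ and $v_h=\bar V(p_h,h)$. If $G\le\varepsilon_1$, then $p_{\rm CF}=p$ works with any $U$. Otherwise, note that $\eta\le\varepsilon_1/4$ and set
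$$t=\min\{\varepsilon_0,\ \varepsilon_1^2/900\},\qquad \rho=G/2-\sqrt t-\eta>\varepsilon_1/5.$$

For $c\in[0,1]$, let
$$U_c=(V-c)^2+W,$$
where $W:\mathcal Z\times\mathcal B\to[0,t]$ is fixed so that no $U_c$ takes the same value at three points. Such a $W$ exists because the functions $c\mapsto U_c(z,b)-c^2$ are lines. If we choose the numbers $W(z,b)$ one at a time, only finitely many choices make the new line equal an earlier one or pass through a crossing of two earlier ones.

Each value $g_h$ is continuous in $c$, since it is $1$-Lipschitz in $U$ for the sup norm. The final payoff will be $U_c/2\in[0,1]$. Halving only rescales $\tau$, so we work with $U_c$.

**Step 1: Favorites are far from $c$.** We have
$$\bar U_c(r,q)=\mathrm{Var}_{r\times q}[V]+\big(\bar V(r,q)-c\big)^2+\bar W(r,q).$$
Some model $k$ has $|v_k-c|\ge\zeta(p)/2$. If $h$ is a favorite for $(p,U_c)$ and $q$ attains its value, then
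$$\alpha+\zeta(p)^2/4\ \le\ g_k\ \le\ g_h\ \le\ \beta+\big(\bar V(p_h,q)-c\big)^2+t.\tag{2}$$
Hence $|\bar V(p_h,q)-c|\ge G/2-\sqrt t$. By (1) and Lemma 4.2,
$$|v_h-c|\ge\rho\qquad\text{for every favorite } h \text{ for } (p,U_c).\tag{3}$$

**Step 2: Find the first low favorite.** Consider the set of $c\in[0,1]$ for which some favorite $h$ for $(p,U_c)$ has $v_h\le c$. This set contains $1$, and it is closed because there are finitely many models. Let $c^*$ be its least element, and let $\ell$ be such a favorite at $c^*$. By (3),
$$v_\ell\le c^*-\rho,\qquad\text{and}\qquad v_h\ge c+\rho\ \text{ for every favorite } h \text{ at any } c\in[0,c^*).\tag{4}$$
In particular, $c^*>0$.

**Step 3: Make $\ell$ the only favorite.** Put $M=g_\ell(p,U_{c^*})$ and $m(z)=\max_bU_{c^*}(z,b)$. Let $q^\circ$ be a deterministic strategy attaining $m(z)$ at every $z$.

We claim that $m$ is not constant. If it were, $U_{c^*}$ would attain its maximum at every proposition. By the choice of $W$, we would have $|\mathcal Z|=2$, and $q^\circ$ would be the only strategy earning that maximum. The favorites would then be exactly the best fits to $q^\circ$. Since the instance is not degenerate, $\ell$ would be the only favorite. By continuity it would remain a favorite just below $c^*$, contradicting (4).

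Let $z_0$ minimize $m$. For $h\in S(q^\circ)$, the claim and full support give
$$M\ge\bar U_{c^*}(p_h,q^\circ)=\sum_zp_h(z)\,m(z)>m(z_0).$$
Now define
$$p_{\rm CF}(\cdot;\mu)=(1-t_\mu)\,p(\cdot;\mu)+t_\mu\,\delta_{z_0},\qquad t_\mu=t\,\big(1-\mu(\ell)\big).$$
This algorithm has full support, is continuous wherever $p$ is, and satisfies $d(p,p_{\rm CF})\le t\le\varepsilon_0$.

Under $(p_{\rm CF},U_{c^*})$, the value of $\ell$ is still $M$. Every other model has value at most $(1-t)M+t\,m(z_0)<M$. By continuity, we can fix $c\in[0,c^*)$ with $c\ge c^*-t$ such that $\ell$ is the only favorite for $(p_{\rm CF},U_c)$.

**Step 4: Compare the payoffs.** Choose $\tau>0$ so that Lemma 4.2(3) applies to both $(p,U_c)$ and $(p_{\rm CF},U_c)$. Let $q$ and $q'$ be $\tau$-responses to $p$ and $p_{\rm CF}$. Every $h\in S(q)$ is a favorite for $(p,U_c)$, and $S(q')=\{\ell\}$. By (1) and (4),
$$\hat V(p_{\rm CF},\delta_h)\ge v_h-t\ge c^*+\rho-2t,\qquad \bar V^*(p_{\rm CF},q')=\bar V(p_\ell,q')\le c^*-\rho+\eta.$$
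The error is therefore at least $2\rho-2t-\eta=G-2\sqrt t-2t-3\eta$.

Finally, (1) gives $\zeta(p_{\rm CF})\le\zeta(p)+2t$. Both ranges lie in $[0,1]$, so $\zeta(p_{\rm CF})^2\le\zeta(p)^2+4t$ and $G(p_{\rm CF})\le G+2\sqrt t$. We conclude that
$$\mathrm{err}(p_{\rm CF};q,q')\ge G(p_{\rm CF})-6\sqrt t-3\eta\ge G(p_{\rm CF})-\tfrac{19}{20}\varepsilon_1.\tag{5}$$

**Part (b).** Let $U$ be constant, so that every strategy is an exact response. Take any algorithm $p_{\rm CF}\neq p$ within distance $\varepsilon_0$ of $p$. Let $q$ and $q'$ be models that maximize and minimize $h\mapsto\hat V(p_{\rm CF},\delta_h)$. Each is its own unique best fit, so the error equals $\zeta(p_{\rm CF})\ge G(p_{\rm CF})$. ∎

### A.3 Proof of Corollary 6.2

Suppose first that $|\mathcal Z|=2$. The range of $p$ is a connected subset of a segment, so it is convex. Let $h$ and $k$ maximize and minimize $v$. By convexity, the equal mixture of $p_h\times h$ and $p_k\times k$ has the form $p(\cdot;\mu)\times q$. The variance of $V$ under this mixture is at least $\alpha+\zeta(p)^2/4$. Hence $G(p)=0$, and $p_{\rm CF}=p$ works.

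Otherwise the instance is not degenerate. We may assume $G>\varepsilon_1$ and use the construction above, with $\tau\le t^2$. Let $q$ be a $\tau$-response for $(p,U_c)$, and put $x(\mu)=\bar V(p(\cdot;\mu),q)$ for $\mu\in\Delta(S(q))$. Since $\bar U_c(p(\cdot;\mu),q)\ge\max_k g_k-\tau$, the calculation in (2) gives
$$|x(\mu)-c|\ge G/2-\sqrt{t+\tau}\ge\rho+\eta-t>0.$$
At point masses, (4) gives $x\ge c+\rho-\eta>c-(\rho+\eta-t)$, so $x>c$ there. By continuity and connectedness, $x\ge c+\rho+\eta-t$ on all of $\Delta(S(q))$.

By (1), $\hat V(p_{\rm CF},\mu)\ge x(\mu)-\eta-t\ge c^*+\rho-3t$. This is only $t$ less than the bound in Step 4, and (5) has slack $\varepsilon_1/20\ge t$. ∎

## Appendix B. Omitted proofs: Stylized example

**Proof of Proposition 5.1.** Let $m(z)=\max_bU(z,b)$, and let $q^\circ$ be a deterministic strategy attaining $m$. Recall that $S(q^\circ)$ meets both $H$ and its complement.

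Suppose that $m(0)=m(1)$. Then $q^\circ$ is an exact response to both algorithms, so take $q=q'=q^\circ$. For $h\in S(q^\circ)\setminus H$, both $\hat V(p',\delta_h)$ and $\bar V^*(p',q^\circ)$ lie within $\varepsilon_0$ of $1/4$.

Now suppose that $D=|m(1)-m(0)|>0$, and let $m_-=\min m$. Call a belief *good* if $p$ gives probability $3/4$ to the proposition with larger $m$. Some best fit to $q^\circ$ has a good point mass. By Lemma 4.2(2), under either algorithm,
$$\sup F\ge m_-+(3/4-\varepsilon_0)D.$$
At a belief that is not good, every strategy earns at most $m_-+(1/4+\varepsilon_0)D$.

Choose $\tau$-responses $q$ and $q'$ that are less than $(1/2-2\varepsilon_0)D$ from optimal. All beliefs on $S(q)$ and all beliefs on $S(q')$ must then be good. Since $p(1;\mu)$ is the same at all good beliefs, the predicted and true payoffs lie within $\varepsilon_0$ of the same number. ∎

**Exact responses need not exist.** In the same instance, take $U(z,b)=(z+\mathbf 1\{b=1\})/2$. Then $\sup F=7/8$ under $p$. To attain this value, the user must always play $b=1$ and have no best fit outside $H$, which is impossible.
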